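# Shortest Valid Confidence Intervals when Reusing Old Data in Nonstationary Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study interval estimation for off-policy policy evaluation when the environment may change arbitrarily across $K$ rounds of $n$ samples each. Estimators that pool old data are accurate but have an unknown bias. Intervals that are valid in every round have length of order $n^{-1/2}$ when rewards are noisy, however much old data there is. We show how to pool old data and still cover the policy value in a $1-\alpha$ fraction of the rounds, with no assumption on the nonstationarity. A simple online rule does this around any forecast, with length proportional to the forecast's error down to an unavoidable floor near $n^{-1/2}K^{-1/4}$. Our main result determines the exact optimal length. If old data reduce the squared error by a factor $B$, the optimum solves a moment problem of order about $\log K/\log B$. For Gaussian errors, the 95% critical value passes through infinitely many phases $\infty,\ 2.98,\ 2.2,\dots$, decreasing to $1.96$. These phases are the price of guarding against environments that react to the data. For non-reacting environments with slow drift, $1.96$ is attainable for $B$ up to about $\sqrt K$. With a few randomly timed bursts of extra data, it is attainable against all environments for $B$ up to about $K$.

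## 1 INTRODUCTION

Off-policy policy evaluation (OPE) uses data logged by one policy to estimate the value of another. The importance sampling (IS) and doubly robust (DR) estimators (Dudík et al., 2011) are unbiased for this value, so a confidence interval (CI) follows from an estimate of their variance.

This reasoning fails when the environment drifts. The sliding-window and exponential-decay estimators of Jagerman et al. (2019) can be far more accurate than an estimator that uses only new data, but their bias is unknown. Liu et al. (2023) found that the resulting CIs can miss far too often, even with a window of one past round. Their regression-assisted DR estimator restores validity by using old data only as a control variate. This removes variance that the old data can explain, but it cannot average out reward noise across rounds. Chandak et al. (2020) obtain intervals from pooled data by assuming a model for the trend. It has remained unclear whether the accuracy of pooling can be certified without such a model.

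Online conformal prediction gives coverage over time for arbitrary sequences (Gibbs and Candès, 2021), and Gui et al. (2026) study the cost of that guarantee. These methods learn from feedback on whether past sets covered, possibly corrupted (Wang et al., 2026) or obtained by queries (Skalse et al., 2026). In OPE the policy value is never revealed. When pooling is useful, the noise in a single round is also much wider than the interval that we want to check.

We require coverage in a $1-\alpha$ fraction of the rounds, which is the quantity that Liu et al. (2023) measure in their experiments. We obtain three results.

1. Any forecast of the policy value can be equipped with valid intervals, in every environment, whose length tracks its root mean squared error (Theorem 1).
2. The optimal length is an explicit step function of the amount of old data reused. One procedure attains every step without knowing the drift, and no valid procedure does better even if it knows the law of the drift (Theorem 2).
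3. The steps come from the environment's ability to react to past data. They disappear for slow drift if it cannot react (Theorem 3), and for general stable drift if we may randomize the sample sizes (Theorem 4).

## 2 PROBLEM SETUP

**Notation.** There are rounds $k=1,\dots,K$. In round $k$ the environment chooses a context distribution and a reward distribution, which determine the value $J_k$ of the target policy $\pi$. A known behavior policy $\pi_b$ then collects a dataset $D_k$ of $n\ge2$ independent and identically distributed records. Each record yields a bounded *score* with mean $J_k$, such as its IS term, or its DR term with a reward prediction fitted to old data. We rescale so that scores lie in $[0,1]$.

A *forecast* $f_k\in[0,1]$ is any function of $D_1,\dots,D_{k-1}$, and its error is $e_k=J_k-f_k$. We write $\lambda=\log(nK)$, and $[x]_M$ for $x$ clipped to $[-M,M]$.

**Nonstationary OPE.** A *procedure* outputs a closed, possibly empty, interval $C_k$ using $D_1,\dots,D_k$ and random coins. Let $\mathcal F_k$ contain all earlier data and coins, and the environment's choice for round $k$. A *reactive* environment may make this choice in any way that depends on the past. A *passive* environment is the special case where $J_1,\dots,J_K$ are fixed, possibly at random, before round 1, and are included in $\mathcal F_1$.

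A procedure is *valid* for a class of environments if, in each of them,
$$
\Pr\Big(\sum_{k=1}^K \mathbb 1\{J_k\notin C_k\}>\alpha K\Big)\le \frac1K .
$$
The goal is to minimize the average length $W=\frac1K\sum_k|C_k|$. Our lower bounds only use the weaker requirement that the expected fraction of misses is at most $\alpha+o(1)$.

## 3 BACKGROUND

### 3.1 Intervals with Average Coverage

Our criterion does not promise coverage in a given round. Some such relaxation is necessary. With noisy rewards, shifting a single $J_k$ by a small multiple of $n^{-1/2}$ cannot be detected, so per-round coverage forces length of order $n^{-1/2}$ (cf. Low, 1997). Sahu and Wells (2026) study inference on current arm means in nonstationary bandits.

Average coverage originates in nonparametric regression (Wahba, 1983; Cai et al., 2014). The two closest results are both offline. Lee and Barber (2021) treat regression on a discrete feature with i.i.d. data. In our notation, they obtain length of the order of the forecast error plus $n^{-1/2}K^{-1/4}$, and they show that the second term is necessary. This rate goes back to Li (1989). Armstrong et al. (2022) compute critical values for shrinkage estimators from a chosen set of moments of the bias. We borrow unbiased estimation of squared error from the first paper and moment constraints from the second. What is new here is validity against sequential adversaries, exact optimality among all procedures, and the resulting phases and separations.

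### 3.2 Interval Estimation as a Moment Problem

Throughout, $G$ is a law on $\mathbb R$ that has infinite support and is determined by its moments. For an even integer $d\ge0$, define
$$
L_d(G)=\inf\Big\{\mathrm E|I| :\ \Pr(U\notin I)\le\alpha\ \text{ for every } U \text{ with the same first } d \text{ moments as } G\Big\},
$$
where $I$ is a random closed interval independent of $U$. The *oracle length* $L_\infty(G)$ imposes the constraint only for $U\sim G$.

A *certificate* is a pair $(I,p)$, where $p$ is a nonconstant polynomial and $\Pr(u\notin I)\le p(u)$ for all $u\in\mathbb R$. Appendix A shows that $L_d(G)$ can be computed from certificates of degree at most $d$, and that $L_d(G)\downarrow L_\infty(G)$.

## 4 INTERVAL ESTIMATORS UNDER NONSTATIONARITY

The difficulty can be put as one question:

*How can we control the number of misses when we never see whether an interval missed?*

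We cannot estimate a miss without bias, but we can so estimate a polynomial that dominates it. All intervals in this section are issued before $D_k$ is collected, so they are also valid forecasts of the next policy value.

### 4.1 The Tracking Interval

Let $Z_k$ and $Z_k'$ be the mean scores of two disjoint subsets of $D_k$ of size $\lfloor n/2\rfloor$. The product $(Z_k-f_k)(Z_k'-f_k)$ is unbiased for $e_k^2$. Starting from $v_1=v_0$, draw $\omega_k$ uniformly from $[0,1]$ and set
$$
C_k=f_k\pm\sqrt{\omega_kv_k},\qquad g_k=\Big[\frac{(Z_k-f_k)(Z_k'-f_k)}{v_k}\Big]_M,
$$
$$
v_{k+1}=\max\big\{v_0,\ v_k\big(1+\gamma(g_k-\alpha')\big)\big\}.
$$
The interval is the randomized Chebyshev interval of Ramdas and Manole (2023), and the update is modeled on that of Gibbs and Candès (2021). Given $\varepsilon\in(0,1/4)$, the parameters are
$$
\alpha'=(1-\varepsilon)\alpha,\qquad M=\frac{\varepsilon\alpha}{16}\sqrt{\frac K\lambda},\qquad \gamma=\frac{\varepsilon\alpha}{16M^2},\qquad v_0=\frac{2C_*\lambda}{nM},
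$$
where $C_*$ is the constant $C_p$ of Lemma 3 for $p(u)=u^2$.

**Theorem 1 (Valid intervals around any forecast).** There is an absolute constant $C$ such that, if $K\ge C\lambda/(\varepsilon\alpha)^2$, the tracking interval is valid for reactive environments. In every such environment,
$$
\mathrm E W\le \frac{4}{3\sqrt{(1-2\varepsilon)\alpha}}\Big(\frac1K\sum_k\mathrm Ee_k^2\Big)^{1/2}+\frac{C\lambda^{3/4}}{\sqrt{\varepsilon\alpha n}\,K^{1/4}} .
$$

For $\alpha\le1/3$, the constant $4/(3\sqrt\alpha)$ cannot be improved (Section 6). The dependence of the second term on $n$ and $K$ is necessary up to the logarithm (Theorem 3).

### 4.2 The Audited Interval

Higher moments can shorten the interval further. To use them, we try candidate intervals from shortest to longest and discard those that fail an audit.

**Estimating a certificate.** Consider a block of $\ell$ consecutive rounds, and let $f$ be the forecast for its first round. Let $p(u)=\sum_{i=0}^dc_iu^i$ with $d\le n$. Take $d$ disjoint groups of $\lfloor n/d\rfloor$ records from each dataset. Let $Y_j$ be the mean score of the $j$-th groups over the block, minus $f$. For a scale $t>0$, define
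$$
\hat p=\sum_{i=0}^d c_i\prod_{j=1}^i\frac{Y_j}{t},\qquad \hat V=\sum_{k\in\text{block}}(Z_k-\bar Z)(Z_k'-\bar Z'),
$$
where bars denote block averages. These estimate $p(\bar e/t)$ and $V$, where $\bar e=\bar J-f$ and $V=\sum_{k\in\text{block}}(J_k-\bar J)^2$.

**Candidates.** For each nonconstant nonnegative $p$ with rational coefficients, choose certificates $(I,p)$ whose expected lengths approach the infimum for that $p$. Arrange all of these in one sequence in which each appears infinitely often. A candidate uses the $i$-th certificate for some $i\le\lambda$, the margin $\eta=1/i$, and a scale $t\in[1/(nK),1]$ that is a power of $1+1/\lambda$.

Write $I^\eta$ for the closed $\eta$-neighborhood of $I$, and let $A=\sqrt K/\lambda^6$. The interval $I$ is drawn afresh in each round. There are three kinds of candidates, with constants $C_p$ and $C_0$ from Lemmas 3 and 4.

- **Round candidates** have $\ell=1$, output $f+tI$, and have audit score $g=[\hat p]_A$. They are admissible if $d\le n$ and $A\ge C_p(1+\lambda/(nt^2))^{d/2}$.
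- **Block candidates** have $\ell$ a power of two, output $f+tI^\eta$, and have audit score
$$g=\ell\,[\hat p]_{A/\sqrt\ell}+\big[\hat V/(\eta t)^2\big]_{A\sqrt\ell}.$$
They are admissible if $d\le n$, $A\ge C_0\lambda/(n\eta^2t^2)$, and $A/\sqrt\ell\ge\max\{16,\,C_p(1+\lambda/(n\ell t^2))^{d/2}\}$.
- **Burst candidates** have $\ell=1$ and output $f+tI^{2\eta}$. With probability $A^{-2}$, they collect $N=\lceil\lambda/(\eta t)^2\rceil$ extra records in that round, with mean score $x$, and set $g=A^2\Pr_I((x-f)/t\notin I^\eta)$. Otherwise $g=0$. They are admissible if $A\ge1$ and $N\le nK/\lambda^{13}$.

**The procedure.** Sort the admissible candidates of one kind by expected length and start with the shortest. After each block, move to the next candidate if the total audit score of the current one exceeds
$$
(\alpha-\lambda^{-1/2})\times(\text{number of rounds it has been used})+K/\lambda^5. \tag{1}
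$$
An incomplete last block is not scored. If no candidate remains, output $[0,1]$.

## 5 THEORETICAL ANALYSIS

We now let $K\to\infty$. The sample size $n$ is either fixed or tends to infinity with $\log n=O(\log K)$. Let $\tau=\tau_K$ be the scale of the forecast errors, and define the *effective window*
$$
B=\frac1{n\tau^2}.
$$
The forecast is about as accurate as an average over $B$ rounds of a stationary environment. We assume that $B\to\infty$ and $B=K^{b+o(1)}$ with $0\le b<1$.

The *asymptotic length* $\mathrm{Len}$ of a procedure is the infimum of $\limsup \mathrm E[W\mathbb 1_{\mathcal E}]/\tau$ over sequences of events $\mathcal E$ with $\Pr(\mathcal E)\to1$. A lower bound on $\mathrm{Len}$ is thus also a lower bound on $\limsup \mathrm EW/\tau$.

The following conditions are used only to describe length. Validity never depends on them.

**Definition 1.** Split the rounds into $\lceil\lambda^6\rceil$ consecutive segments whose sizes differ by at most one.

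- The errors are *stable* if, for every integer $i\ge1$, the segment averages of $(e_k/\tau)^i$ converge to $\int u^i\,dG$ in probability, uniformly over segments.
- The drift is *slow* if, for some power of two $\ell=K^{b+o(1)}$ and every $i\ge1$, the segment averages of $(o_k/\tau)^i$ converge to zero in the same sense. Here $o_k=\max_{|j-k|<\ell}(|J_j-J_k|+|f_j-f_k|)$.
- The forecast is *ideal* if, for a uniformly random round $k$, the conditional law of $e_k/\tau$ given $D_1,\dots,D_{k-1}$ converges weakly to $G$ in probability.

An ideal forecast leaves no usable information in the old data. A lower bound needs such a condition, since otherwise a procedure could simply use a better forecast.

We prove the lower bounds in *affine* environments. These have finitely many contexts and actions, a fixed context distribution and behavior policy, and binary rewards. The success probabilities are fixed affine functions of $J_k$ that lie in $(0,1)$ on a fixed compact interval containing all $J_k$. The process $(J_k)$ is arbitrary, except that it does not look at the procedure's coins.

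**Theorem 2 (The optimal length).** Suppose that $1/b$ is not an even integer. Let $d$ be the largest even integer with $db<1$ and, if $n$ is fixed, $d\le n$. Set $d=\infty$ if there is no largest one.

1. The audited interval with round candidates is valid for reactive environments for all large $K$. If the errors are stable, it has $\mathrm{Len}\le L_d(G)$.
2. In every affine environment with an ideal forecast, every procedure that is valid for reactive environments has $\mathrm{Len}\ge L_d(G)$.

The procedure in part 1 does not know $\tau$, $b$ or $G$. The procedure in part 2 may be designed for the given environment, and it may use $D_k$.

The thresholds have a simple source. One round estimates the $j$-th moment of $e_k/\tau$ with variance of order $B^j$, so $K$ rounds determine it when $B^j\ll K$. A reactive environment can compute our predictive law for $J_k$ and draw $J_k$ from any other law that matches the estimable moments. The data then look the same as before, even if the original drift was very slow.

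A passive environment cannot do this. Second moments suffice to verify that it moves slowly, after which a whole block acts as one large sample.

**Theorem 3 (Passive environments).**

1. The audited interval with block candidates is valid for passive environments for all large $K$. If $n\to\infty$, $b<1/2$, the errors are stable and the drift is slow, it has $\mathrm{Len}\le L_\infty(G)$.
2. Consider a passive affine environment and a procedure that is valid for passive environments. If the forecast is ideal, then $\mathrm{Len}\ge L_\infty(G)$. For any forecast, there is $c>0$ such that $\mathrm E[W\mathbb 1_{\mathcal E}]\ge c\,n^{-1/2}K^{-1/4}$ for large $K$ whenever $\Pr(\mathcal E)\to1$. In particular, $\mathrm{Len}=\infty$ if $b>1/2$.

Both the steps and the barrier at $B=\sqrt K$ depend on spreading the samples evenly over time.

**Theorem 4 (Random bursts).** The audited interval with burst candidates is valid for reactive environments for all large $K$, and it collects at most $nK/\lambda$ extra records in expectation. For every $b<1$, if the errors are stable, it has $\mathrm{Len}\le L_\infty(G)$.

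The proofs are in Appendix B.

## 6 AN EXAMPLE

All three conditions hold for autoregressive drift and an exponential-decay forecast. Let $\pi=\pi_b$, let the rewards be Bernoulli$(J_k)$, and let $\bar X_k$ be the mean reward in $D_k$. Put $\phi=1-1/B$, $\kappa=4/(B+4)$ and $\beta=\phi(1-\kappa)$. Define
$$
J_k=\tfrac12+[z_k]_{\tau\lambda},\qquad z_{k+1}=\phi z_k+\zeta_{k+1},
$$
where $z_1\sim\mathcal N(0,\tau^2)$ and the $\zeta_k\sim\mathcal N(0,(1-\phi\beta)\tau^2)$ are independent. The forecast is $f_1=\frac12$ and
$$
f_{k+1}-\tfrac12=\beta\big(f_k-\tfrac12\big)+\phi\kappa\big(\bar X_k-\tfrac12\big).
$$

**Proposition 1.** Let $0<b<1$. This environment is passive and affine. With $G=\mathcal N(0,1)$, the errors are stable, the drift is slow, and the forecast is ideal. Also $\frac1K\sum_k\mathrm Ee_k^2=(1+o(1))\tau^2$.

Table 1 combines Proposition 1 with Theorems 2–4 and Lemma 2. The first row is strictly above the oracle value for every $b>0$ and converges to it, so it has infinitely many distinct steps. The first two rows describe the same data and differ only in the class of environments that the procedure must guard against.

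**Table 1:** Half-length of 95% intervals in units of $\tau$, as $n\to\infty$. Per-round coverage requires order $\sqrt B$ in these units.

| Valid against | $\frac12<b<1$ | $\frac14<b<\frac12$ | $\frac16<b<\frac14$ | $b\downarrow0$ |
|---|---|---|---|---|
| Reactive (optimal) | $\infty$ | 2.98 | 2.2 | $\downarrow1.96$ |
| Passive (optimal) | $\infty$ | 1.96 | 1.96 | 1.96 |
| Reactive, with bursts (attainable) | 1.96 | 1.96 | 1.96 | 1.96 |

## 7 EXTENSION TO REINFORCEMENT LEARNING

The upper bounds use only that the scores are bounded and conditionally i.i.d. with mean $J_k$. They therefore hold in finite horizon reinforcement learning, with trajectories as records and per-decision IS or DR returns as scores. Rewards and transitions may both change arbitrarily. The range $R$ of the scores can be exponential in the horizon. After undoing the rescaling in Theorem 1, $R$ multiplies only the second term, which decays with $K$. The lower bounds already hold at horizon one.

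## 8 CONCLUSION

Old data can shorten valid intervals by a polynomial factor under arbitrary nonstationarity, provided that coverage is counted over rounds. We determined the optimal length and showed how it depends on whether the environment can react and on whether sample sizes can be randomized. The exact results do not cover bounded $B$ or the boundary points between steps. The audited interval is built to establish attainability, and its logarithmic factors are too large for practical use.

## References

Armstrong, T., Kolesár, M., and Plagborg-Møller, M. (2022). Robust empirical Bayes confidence intervals. *Econometrica*.

Cai, T., Low, M., and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. *JASA*.

Chandak, Y., Jordan, S., Theocharous, G., White, M., and Thomas, P. (2020). Towards safe policy improvement for non-stationary MDPs. *NeurIPS*.

Dudík, M., Langford, J., and Li, L. (2011). Doubly robust policy evaluation and learning. *ICML*.

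Freedman, D. (1975). On tail probabilities for martingales. *Annals of Probability*.

Gibbs, I. and Candès, E. (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.

Gui, Y., Barber, R. F., and Ma, C. (2026). The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542.

Isii, K. (1962). On sharpness of Tchebycheff-type inequalities. *Annals of the Institute of Statistical Mathematics*.

Jagerman, R., Markov, I., and de Rijke, M. (2019). When people change their mind: off-policy evaluation in non-stationary recommendation environments. *WSDM*.

Lee, Y. and Barber, R. F. (2021). Distribution-free inference for regression: discrete, continuous, and in between. *NeurIPS*.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.

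Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Annals of Statistics*.

Liu, V., Chandak, Y., Thomas, P., and White, M. (2023). Asymptotically unbiased off-policy policy evaluation when reusing old data in nonstationary environments. *AISTATS*.

Low, M. (1997). On nonparametric confidence intervals. *Annals of Statistics*.

Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge University Press.

Ramdas, A. and Manole, T. (2023). Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611.

Sahu, S. and Wells, M. (2026). The price of current-effect inference in nonstationary multi-armed bandits. arXiv:2610.29982.

Skalse, J., Pona, E., Simeone, O., and Paoletti, N. (2026). Online conformal prediction beyond feedback. arXiv:2608.07139.

Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *JRSS B*.

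Wang, B., Zecchin, M., and Simeone, O. (2026). Online conformal prediction with corrupted feedback. arXiv:2605.20515.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*.

## A OVERVIEW OF THE MOMENT PROBLEM

Write $\mu_I(u)=\Pr(u\notin I)$. We use two elementary facts.

**Compactness.** Represent an interval by its endpoints in $[-\infty,\infty]^2$, and the empty interval by $(\infty,\infty)$. Every sequence of random intervals then has a subsequence that converges in law. Length is lower semicontinuous, and the set $\{(u,I):u\notin I\}$ is open.

**Interior moments.** Let $\mathcal M_q$ be the convex hull of $\{(u,\dots,u^q):u\in\mathbb R\}$. The moment vector $m(G)$ lies in its interior. Otherwise, a supporting hyperplane would give a nonzero nonnegative polynomial with zero integral under $G$, which has infinite support.

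Part (a) of the next lemma is the classical duality for Chebyshev-type inequalities (Isii, 1962).

**Lemma 1.**

(a) Suppose that $\mathrm E|I|<\infty$, and that $\int\mu_I\,dG'\le\alpha$ for every finitely supported $G'$ with the first $q\ge1$ moments of $G$. Then there is a certificate $(I,p)$ of even degree at most $q$ with $\int p\,dG\le\alpha$. Hence $q\ge2$ and $\mathrm E|I|\ge L_{2\lfloor q/2\rfloor}(G)$.

(b) For even $d\ge2$ and $\delta>0$, the sequence in Section 4.2 contains a certificate of degree at most $d$ with $\int p\,dG<\alpha$ and $\mathrm E|I|\le L_d(G)+\delta$.

(c) $L_d(G)\downarrow L_\infty(G)$.

*Proof.* (a) For $m\in\mathcal M_q$, let $h(m)$ be the supremum of $\int\mu_I\,dG'$ over finitely supported $G'$ with moments $m$. This function is bounded and concave, so it has a supergradient $y$ at $m(G)$. The polynomial
$$
p(u)=h(m(G))+\big\langle y,(u,\dots,u^q)-m(G)\big\rangle
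$$
satisfies $p(u)\ge h(u,\dots,u^q)\ge\mu_I(u)$ and $\int p\,dG\le\alpha$. Since $\mu_I(u)\to1$ as $|u|\to\infty$, $p$ is nonconstant. Since $p\ge0$, its degree is even. It shows that $I$ is feasible for $L_{2\lfloor q/2\rfloor}$.

(b) By Chebyshev's inequality, $L_d$ is finite. Take a nearly optimal $I$ and its certificate from (a). Mix it, with small probability, with the certificate $([-T,T],u^2/T^2)$ for a large $T$. This makes $\int p\,dG<\alpha$. Add a small multiple of $1+u^d$, and then round the coefficients finely enough that the result still dominates $p$.

(c) Take a nearly optimal $I$ for $L_\infty$, and mix as above so that $\int\mu_I\,dG<\alpha$. For $\eta>0$, the function $\psi(u)=\Pr(\mathrm{dist}(u,I)\ge\eta)$ is upper semicontinuous and lies between $\mu_{I^\eta}$ and $\mu_I$. Any laws $G_d$ that match $d$ moments of $G$ converge weakly to $G$, so $\limsup_d\int\psi\,dG_d<\alpha$. Thus $I^\eta$ is feasible for $L_d$ when $d$ is large. Let $\eta\to0$. ∎

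**Lemma 2.** Let $G=\mathcal N(0,1)$, and let $z$ be its upper $\alpha/2$ quantile. Then $L_\infty=2z<L_d$ for all finite $d$, and $L_2=4/(3\sqrt\alpha)$ for $\alpha\le1/3$. For $\alpha=0.05$, we have $2.19\le L_4/2\le2.20$.

*Proof.* Let $\varphi$ be the normal density. Among closed intervals, $\int_I(\varphi(u)-\varphi(z))\,du$ is uniquely maximized by $[-z,z]$. So coverage $1-\alpha$ under $G$ implies $\mathrm E|I|\ge2z$, with equality only if $I=[-z,z]$ almost surely. By compactness, $L_d$ is attained. If $L_d=2z$, Lemma 1(a) gives a polynomial $p\ge\mathbb 1\{|u|>z\}$ with $\int p\,dG\le\alpha$. It must vanish on $(-z,z)$, which is impossible.

If a law matching $d$ moments has a uniform component of mass $m$ on $[-R,R]$, then $L_d\ge2R(1-\alpha/m)$. For $d=2$, take $m=3\alpha$ and $R=\alpha^{-1/2}$, with the remaining mass at zero. The matching upper bound is $I=[-\sqrt{\omega/\alpha},\sqrt{\omega/\alpha}]$ with $\omega$ uniform and $p(u)=\alpha u^2$.

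For $d=4$, take $R^2=7.2$, with the remaining mass split equally between $\pm x$. The moment equations give $m\approx0.2737$ and $x^2\approx0.472$, so $L_4/2\ge2.19$. For the upper bound, take $p(u)=(u^2-\frac12)^2/45$ and $I=[-\rho,\rho]$, where $\Pr(\rho<u)=\min\{1,(u^2-\frac12)_+^2/45\}$ for $u\ge0$. Then $\int p\,dG=0.05$ and $\mathrm E\rho\approx2.195$. ∎

## B TECHNICAL DETAILS

### B.1 Clipped Estimates

In this subsection, probabilities are conditional on $\mathcal F_k$ at the first round of a block. We assume that $t$ and all policy values in the block are measurable at that time. For the policy values, this always holds if $\ell=1$, and it holds for every $\ell$ in passive environments.

**Lemma 3.** Let $p$ be nonnegative and nonconstant, of degree $d\le n$. There is $C_p\ge1$, depending only on $p$, such that if $t\ge1/(nK)$ and $C_p(1+\lambda/(n\ell t^2))^{d/2}\le M\le K$, then
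$$
\min\{1,p(\bar e/t)\}-1/K\ \le\ \mathrm E[\hat p]_M\ \le\ p(\bar e/t)+1/K .
$$

*Proof.* Each $Y_j-\bar e$ is an average of centered group means, one per round. A product of such terms with distinct $j$ has mean zero, as we see by conditioning on the latest round involved. Hence $\mathrm E\hat p=p(u)$, where $u=\bar e/t$.

Let $s^2=(d+2)\lambda/(2\ell\lfloor n/d\rfloor)$ and $y=1+s/t$. By the Azuma–Hoeffding inequality, all $|Y_j-\bar e|\le s$ outside an event of probability at most $2d(nK)^{-d-2}$. In that case,
$$
|\hat p-p(u)|\le Cy(|u|+y)^{d-1},
$$
where constants depend only on $p$.

The leading coefficient of $p$ is positive and $d$ is even. So there is $C'$ such that $|u|\ge C'y$ implies $\hat p\ge1$, and then $1\le[\hat p]_M\le\hat p$. If $|u|<C'y$, then $|\hat p|\le C''y^d\le M$, and no clipping occurs. Which case applies is determined at the start of the block.

Finally, $|\hat p|\le C(nK)^d$ always. The exceptional event therefore changes either bound by at most $C_p/K^2\le1/K$. ∎

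**Lemma 4.** There is an absolute constant $C_0$ such that every admissible block candidate satisfies
$$
\min\Big\{\ell,\frac V{(\eta t)^2}\Big\}-\frac1K\ \le\ \mathrm E\Big[\frac{\hat V}{(\eta t)^2}\Big]_{A\sqrt\ell}\ \le\ \frac V{(\eta t)^2}+\frac1K .
$$

*Proof.* With $\xi_k=Z_k-J_k$ and $\xi_k'=Z_k'-J_k$,
$$
\hat V-V=\sum_k(J_k-\bar J)(\xi_k+\xi_k')+\sum_k\xi_k\xi_k'-\ell\bar\xi\bar\xi' .
$$
This has mean zero. By Azuma–Hoeffding, outside an event of probability $(nK)^{-7}$, the three terms are $O(\sqrt{\lambda V/n})$, $O(\lambda\sqrt\ell/n)$ and $O(\lambda/n)$. For the middle term, first truncate $\xi_k'$ at $O(\sqrt{\lambda/n})$. Then use that $\xi_k$ is sub-Gaussian with variance proxy $O(1/n)$ given $\mathcal F_k$ and $\xi_k'$.

Let $H=A\sqrt\ell(\eta t)^2$, so that $H\ge C_0\lambda\sqrt\ell/n$. For large $C_0$, these bounds give
$$
V/2-H/16\le\hat V\le2V+H/16 .
$$
If $V\le H/4$, no clipping occurs. Otherwise the clipped value is at least $A\sqrt\ell/16\ge\ell$, and at most the unclipped value. Since $|\hat V|/(\eta t)^2\le(nK)^5$ always, the exceptional event costs at most $1/K$. ∎

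### B.2 Proof of Theorem 1

The assumption on $K$ gives $M\ge2C_*$ and $\varepsilon\alpha K\ge2$. Since $v_k\ge v_0$, Lemma 3 applies with $p(u)=u^2$, $\ell=1$ and $t=\sqrt{v_k}$. The conditional probability of a miss is $\min\{1,e_k^2/v_k\}$, so
$$
\Pr(J_k\notin C_k\mid\mathcal F_k)-1/K\ \le\ \mathrm E[g_k\mid\mathcal F_k]\ \le\ e_k^2/v_k+1/K. \tag{2}
$$
Put $x_k=\gamma(g_k-\alpha')$. Then $|x_k|\le2\gamma M\le\frac12$. Hence $x_k^2\le\gamma\varepsilon\alpha/4$ and $\log(1+x_k)\ge x_k-x_k^2$.

**Validity.** Since $v_kg_k\le1$, induction gives $v_k\le\max\{v_0,1/\alpha'\}\le nKv_0$. Therefore
$$
\lambda\ge\log(v_{K+1}/v_0)\ge\sum_k(x_k-x_k^2),
$$
and so
$$
\sum_k(g_k-\alpha')\le\frac\lambda\gamma+\frac{\varepsilon\alpha K}4=\frac{5\varepsilon\alpha K}{16}.
$$
The variables $\mathbb 1\{J_k\notin C_k\}-g_k$ have range at most $3M$, and conditional mean at most $1/K$ by (2). By Azuma–Hoeffding, with probability at least $1-1/K$ their sum is at most $1+3M\sqrt{K\lambda}=1+3\varepsilon\alpha K/16$. The number of misses is then at most $\alpha'K+\varepsilon\alpha K/2+1\le\alpha K$.

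**Length.** The function $\Phi(v)=v-v_0\log v$ is minimized at $v_0$. Hence
$$
\Phi(v_{k+1})\le\Phi(v_k(1+x_k))\le\Phi(v_k)+(v_k-v_0)x_k+v_0x_k^2 .
$$
Summing and using $\Phi(v_{K+1})\ge\Phi(v_1)$ gives
$$
0\le\sum_k(v_k-v_0)(g_k-\alpha')+Kv_0\varepsilon\alpha/4 .
$$
Take expectations, and use (2) and $\alpha'-1/K\ge(1-2\varepsilon)\alpha$. This yields
$$
\frac1K\sum_k\mathrm Ev_k\le\frac{K^{-1}\sum_k\mathrm Ee_k^2}{(1-2\varepsilon)\alpha}+2v_0 .
$$
Since $\mathrm E[|C_k|\mid\mathcal F_k]=\frac43\sqrt{v_k}$, Jensen's inequality completes the proof. ∎

### B.3 Proof of the Upper Bounds in Theorems 2–4

Conditionally on the start of a block, every admissible candidate satisfies $\ell\le A^2$, $|g|\le2A^2$, $\mathrm Eg^2\le4A^2\ell$, and
$$
\mathrm E[\text{misses in the block}]-\frac{2\ell}K\ \le\ \mathrm Eg\ \le\ \ell\,p(\bar e/t)+\frac V{(\eta t)^2}+\frac{2\ell}K. \tag{3}
$$
The size bounds follow from the definitions. We check (3) for each kind, noting that $V=0$ when $\ell=1$.

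- For round candidates, it is Lemma 3.
- For block candidates in a passive environment, round $k$ is covered if $\bar e/t\in I$ and $|J_k-\bar J|\le\eta t$. The expected number of misses is thus at most $\ell\min\{1,p(\bar e/t)\}+\min\{\ell,V/(\eta t)^2\}$. Apply Lemmas 3 and 4.
- For burst candidates, Hoeffding's inequality gives $|x-J_k|\le\eta t$ except with probability $1/K$. In that case, $\mu_{I^{2\eta}}(e_k/t)\le\mu_{I^\eta}((x-f)/t)\le\mu_I(e_k/t)$. The burst coin is independent of $\mathcal F_k$, so (3) follows.

We use Freedman's inequality (Freedman, 1975). A martingale with increments at most $R$ and total conditional variance at most $v$ stays below $\sqrt{2v\lambda}+2R\lambda/3$ with probability at least $1-e^{-\lambda}$. We apply it to the centered sums, over blocks, of $g$ and of misses minus $g$. In both cases $R=O(A^2)$ and $v=O(A^2K)$, so the deviation is $O(K\lambda^{-11/2})$.

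**Validity.** There are $O(\lambda^4)$ candidates. By (1), each contributes at most $K/\lambda^5+2A^2$ beyond its allowance of $\alpha-\lambda^{-1/2}$ per round. The total audit score is therefore at most $(\alpha-\lambda^{-1/2})K+O(K/\lambda)$. The unscored block has at most $A^2$ rounds, and $[0,1]$ never misses. By (3) and Freedman's inequality, with probability at least $1-1/K$ the number of misses is at most
$$
\alpha K-K\lambda^{-1/2}+O(K/\lambda).
$$
This is at most $\alpha K$ for large $K$. The expected number of extra records is at most $KA^{-2}\cdot nK/\lambda^{13}=nK/\lambda$.

**Length.** Let $L$ be the claimed bound, which we may assume is finite, and let $\delta>0$. By Lemma 1(b,c), there is a fixed certificate in the sequence with
$$
\int p\,dG<\alpha,\qquad \mathrm E|I|\le L+\delta,\qquad \eta\le\delta .
$$
In Theorem 2, its degree can be taken to be at most $d$. Choose $t$ in the grid with $t/\tau\to1$. In Theorem 3, take $\ell$ from the definition of slow drift, and otherwise take $\ell=1$.

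Since $A=K^{1/2-o(1)}$ and $1/(nt^2)=K^{b+o(1)}$, this candidate is admissible for large $K$:

- In Theorem 2, this uses $b\deg p<1$.
- In Theorem 3, it uses $b<1/2$, $n\to\infty$ and $B/\ell=K^{o(1)}$.
- In Theorem 4, it uses $b<1$.

Define $o_k$ with this $\ell$. In any block, $|\bar e-e_k|\le2o_k$ and $V\le\sum_ko_k^2$. The right side of (3) is therefore at most the block sum of
$$
w_k=\max_{|x|\le2o_k}p\Big(\frac{e_k+x}t\Big)+\frac{o_k^2}{(\eta t)^2}+\frac2K\ \ge\ 0 .
$$
By Definition 1 and Hölder's inequality, all segment averages of $w_k$ converge in probability to $\int p\,dG<\alpha$, uniformly over segments. So, with probability tending to one, the sum of $w_k$ over any $r$ consecutive rounds is at most $(\alpha-\lambda^{-1/2})r+O(K/\lambda^6)$. Adding the deviation $O(K\lambda^{-11/2})$ keeps the audit score below (1).

The event $\mathcal E$ that this candidate is never discarded thus has probability tending to one. On $\mathcal E$, only this candidate and earlier ones are used. Each round's interval is drawn independently of which candidate is in use, so $\mathrm E[W\mathbb 1_{\mathcal E}]\le t(L+5\delta)$. Let $\delta\to0$. ∎

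### B.4 Proof of the Lower Bounds in Theorems 2 and 3

Enlarge the range of $J_k$ slightly, to a compact interval $\Theta$ on which the success probabilities remain in $(0,1)$. Let $P_\theta$ be the law of one dataset when the value is $\theta\in\Theta$. The next lemma is a version of the moment matching method (Lepski et al., 1999; Wu and Yang, 2020).

**Lemma 5.** Let $\nu$ and $\nu'$ be supported in a subinterval of $\Theta$ of length $\delta$, and have the same first $q\ge0$ moments. Then
$$
\chi^2\Big(\int P_\theta\,d\nu'\ \Big\|\ \int P_\theta\,d\nu\Big)\le4\sum_{j=q+1}^n\frac{(Cn\delta^2)^j}{j!},
$$
where $C$ depends only on the affine family and $\Theta$.

*Proof.* By convexity of $1/x$, the left side is at most the supremum, over $\theta_0$ in the subinterval, of
$$
\mathrm E_{\theta_0}\Big(\int\frac{dP_\theta}{dP_{\theta_0}}\,d(\nu'-\nu)(\theta)\Big)^2 .
$$
The law of a record is affine in $\theta$. Hence, for some $\iota\in[0,C]$,
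$$
\mathrm E_{\theta_0}\Big[\frac{dP_\theta}{dP_{\theta_0}}\frac{dP_{\theta'}}{dP_{\theta_0}}\Big]=\big(1+\iota(\theta-\theta_0)(\theta'-\theta_0)\big)^n .
$$
The first expectation therefore equals $\sum_{j=0}^n\binom nj\iota^j\big(\int(\theta-\theta_0)^j\,d(\nu'-\nu)\big)^2$. The terms with $j\le q$ vanish, and each remaining integral is at most $2\delta^j$ in absolute value. ∎

For a uniformly random round $k$, put $U_K=e_k/\tau$ and $I_K=(C_k-f_k)/\tau$.

**Lemma 6.** Consider an affine environment with values in $\Theta$ in which the procedure is valid. Suppose that $I_K\to I$ in law. Suppose also that the conditional law of $U_K$, given $k$ and the old data, converges weakly in probability to a fixed law $\nu$. Then $\int\mu_I\,d\nu\le\alpha$.

*Proof.* Replace $D_k$ by a dataset drawn at the point of $\Theta$ nearest to $f_k$. By Lemma 5 with $q=0$, for each fixed $T$ this changes the law of $(U_K,I_K)$ by at most $\Pr(|U_K|>T)+O(T/\sqrt B)$ in total variation. Since $U_K$ is tight and $B\to\infty$, the change is $o(1)$.

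After the replacement, $U_K$ and $I_K$ are independent given $k$ and the old data. The pair therefore converges to an independent pair $(U,I)$ with $U\sim\nu$. A miss is an open condition, so $\Pr(U\notin I)\le\liminf\Pr(J_k\notin C_k)\le\alpha$. ∎

Now suppose that a valid procedure has $\mathrm{Len}<c<\infty$ in an affine environment with an ideal forecast. Pass to a subsequence along which $I_K\to I$ in law. Emptying $I_K$ outside $\mathcal E$ does not change this limit, so $\mathrm E|I|\le c$. Lemma 6 with $\nu=G$ gives $c\ge L_\infty(G)$. This proves the first claim of Theorem 3(2), and Theorem 2(2) for $d=\infty$.

**Finite $d$.** Let $q=d+1$. By the definition of $d$, either $n\le q$ or $(q+1)b>1$. Fix a finitely supported $G'$ with the first $q$ moments of $G$. We will show that $\int\mu_I\,dG'\le\alpha$. Lemma 1(a) then gives $c\ge L_d(G)$, or a contradiction if $d=0$.

Since $m(G)$ is interior, some finitely supported law with at least $q+1$ atoms has these moments. By mixing it into $G'$ with vanishing weight, we may assume that $G'$ has at least $q+1$ atoms. Solving a Vandermonde system then gives, for every $m$ in a neighborhood $\mathcal N$ of $m(G)$, a law $G'_m$ on the same atoms with moments $m$. Moreover, $G'_m\to G'$ as $m\to m(G)$.

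Let $G_k$ be the conditional law of $e_k/\tau$ given the old data in the original environment. It is a function of $D_1,\dots,D_{k-1}$. Let $m_k$ be its moment vector after conditioning on $[-T,T]$. By a diagonal argument, we can let $T\to\infty$ so slowly that $T\le\log B$ and, for uniformly random $k$,
$$
G_k([-T,T])\to1\quad\text{and}\quad m_k\to m(G)\quad\text{in probability.} \tag{4}
$$

Define a reactive environment as follows. In round $k$, compute $G_k$ from the observed data. If $G_k([-T,T])>0$ and $m_k\in\mathcal N$, replace the part of $G_k$ on $[-T,T]$ by the same mass of $G'_{m_k}$. Draw $u$ from the resulting law and set $J_k=f_k+\tau u$. For large $K$ this value lies in $\Theta$, because it is within $2T\tau\to0$ of the original range.

In both environments, the law of $D_k$ given the old data is the corresponding mixture of the $P_\theta$. Convexity, Lemma 5 and the chain rule bound the Kullback–Leibler divergence between the two laws of $(D_1,\dots,D_K)$ by
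$$
4K\sum_{j=q+1}^n\frac{(4CT^2/B)^j}{j!}.
$$
This is zero if $n\le q$, and it tends to zero if $(q+1)b>1$. By Pinsker's inequality, $I_K\to I$ and (4) also hold in the new environment. There the conditional law of $U_K$ converges to $G'$. The procedure is valid in this reactive environment, so Lemma 6 gives $\int\mu_I\,dG'\le\alpha$.

**The floor in Theorem 3(2).** This step adapts the argument of Li (1989) and Lee and Barber (2021). Let $h=\delta n^{-1/2}K^{-1/4}$. Replace $J_k$ by $J_k+hu_k$, where the $u_k$ are independent and uniform on $[-1,1]$. The new environment is passive.

Condition on the original sequence $J$ and apply Lemma 5 with $q=1$. The joint law of $J$ and the data changes by at most $C\delta^2$ in total variation. Redrawing $D_k$ at the value $J_k$ costs a further $o(1)$ and makes $u_k$ independent of $(J_k,C_k)$. Given these, the coverage probability is at most $\min\{1,|C_k|/(2h)\}$. Averaging over $k$, validity in the new environment implies that, in the original one,
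$$
1-\alpha\le C\delta^2+\Pr(\mathcal E^c)+\frac{\mathrm E[W\mathbb 1_{\mathcal E}]}{2h}+o(1).
$$
Choosing $\delta$ small completes the proof. ∎

### B.5 Proof of Proposition 1

The environment is passive by construction, and it is affine because $\tau\lambda\to0$. Since $\mathrm{Var}(z_k)=O(\tau^2)$, the probability that any $z_k$ is clipped is smaller than every power of $1/(nK)$.

Let $\xi_k=\bar X_k-J_k$, and define $u_1=z_1/\tau$ and
$$
u_{k+1}=\beta u_k+(\zeta_{k+1}-\phi\kappa\xi_k)/\tau .
$$
Unless clipping occurs, $u_k=e_k/\tau$. Use the filtration generated by $z_1,\dots,z_k$ and $D_1,\dots,D_{k-1}$. The innovations in this recursion are martingale differences. They are conditionally sub-Gaussian with variance proxy $O(1/B)$, and their conditional variance is $(1-\beta^2)(1+o(1))$ uniformly. Also $1-\beta\asymp1/B$. It follows that $\mathrm Eu_k^2\to1$ uniformly, which gives the last claim, and that $\max_k|u_k|=O_P(\sqrt\lambda)$.

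**Stable errors.** Let $r=\lceil B\lambda\rceil$, and write $u_k=\beta^ru_{k-r}+R_k$ for $k>r$. The first term is negligible because $\beta^r\le e^{-\lambda}$. The first $r$ rounds are negligible because $b<1$.

By the martingale central limit theorem and the sub-Gaussian bound, the conditional moments of $R_k$ given time $k-r$ converge uniformly to those of $\mathcal N(0,1)$. After subtracting these conditional means, the variables $R_k^i$ are uncorrelated at lags above $r$. Their segment averages thus have variance $O(r\lambda^6/K)$. Since $r\lambda^{12}/K\to0$, Chebyshev's inequality and a union bound give stability.

**Slow drift.** Take a power of two $\ell\asymp B/\lambda^2$. Over at most $\ell$ rounds, the increments of $z_k/\tau$ and $u_k$ are sub-Gaussian with variance proxy $O(\lambda^{-2})$. Without clipping, $f_k=\frac12+z_k-\tau u_k$. A union bound gives $\max_ko_k=O_P(\tau/\sqrt\lambda)$.

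**Ideal forecast.** Fix $k$, and let $\tilde u=(z_k+\frac12-f_k)/\tau$. This equals both $u_k$ and $e_k/\tau$ unless clipping occurs, so $\mathrm E|\tilde u-u_k|\to0$ uniformly in $k$.

Consider the log joint density of $z_1,\dots,z_k$ and the old data. Let $S$ be its derivative in the direction $(\tau\beta^{k-j})_{j\le k}$, with the data held fixed. Using $\phi\kappa/\beta=4n\tau^2$, we obtain
$$
S=-u_k+n\tau\sum_{j<k}\beta^{k-j}\xi_j\Big(\frac{\mathbb 1\{|z_j|<\tau\lambda\}}{J_j(1-J_j)}-4\Big).
$$
The second term is a martingale sum with variance $o(n\tau^2B)=o(1)$, uniformly in $k$.

The derivative of $\tilde u$ in the same direction is one. Let $\psi$ be any absolutely continuous function, possibly depending on the old data, with $|\psi|,|\psi'|\le2$. Integration by parts gives
$$
\mathrm E\psi'(\tilde u)=-\mathrm E[\psi(\tilde u)S]=\mathrm E[\tilde u\psi(\tilde u)]+o(1),
$$
uniformly in $k$ and $\psi$.

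By Stein's bound (Nourdin and Peccati, 2012, Theorem 3.3.1), the total variation distance from a law $\nu$ with a density to $\mathcal N(0,1)$ is at most the supremum of $\int(\psi'(u)-u\psi(u))\,d\nu$ over such functions. Choose a nearly maximizing $\psi$ for each value of the old data. The conditional law of $\tilde u$, and hence that of $e_k/\tau$, converges to $\mathcal N(0,1)$ in expected total variation. ∎
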